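# Linearly Representable Submodular Functions: A Short Proof of Minimization in NC

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular function is linearly representable if it is a sum of rank functions of families of subspaces, each evaluated on a set or on its complement. Gurjar and Rathi (ICALP 2020) proved that, given the subspaces, a minimizing set can be found in randomized NC with $O(\log^2(kn|E|))$ random bits. Here $E$ is the ground set, $k$ is the number of families and $n$ is their ambient dimension.

We give a short proof of this theorem that uses no random bits. It works over every field, with field operations and zero tests counted as single steps. We show that the minimum value is the rank of one explicit block Hankel matrix, divided by the number of block rows and rounded up. The argument counts the roots of a single determinant, and the only algorithmic result it quotes is that matrix rank is in NC.

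The deterministic bound can also be deduced from the recent NC algorithm for linear matroid intersection by Chatterjee, Ghosh, Gurjar, Raj and Thierauf, whose Wronskian method we follow. Our contribution is the rank formula and its direct proof.

**Keywords and phrases** Submodular Minimization, Parallel Algorithms, Derandomization, Folded Wronskian

## 1 Introduction

A function $f\colon 2^E\to\mathbb R$ on the subsets of a finite set $E$ is *submodular* if

$$f(S)+f(S')\ \ge\ f(S\cup S')+f(S\cap S')\qquad\text{for all } S,S'\subseteq E.$$

Cuts in graphs and dimensions of sums of subspaces are standard examples. Many min-max theorems of combinatorial optimization have the minimum of such a function on one side, and this minimum can be computed in polynomial time from a value oracle [5].

**Parallel complexity of submodular minimization.** A value oracle does not suffice for fast parallel algorithms: with polynomially many queries, polynomially many rounds are necessary [3]. One therefore looks for explicitly represented classes of functions. Gurjar and Rathi [6] proposed the following class, which contains cut functions and the functions dual to bipartite matching and linear matroid intersection. We write $\bar S=E\setminus S$.

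▶ **Definition 1** (Linearly representable submodular functions [6]). *Let $\mathbb F$ be a field and $0\le \ell\le k$. Subspaces $V_{j,e}\subseteq\mathbb F^n$, for $1\le j\le k$ and $e\in E$, represent the function*

$$f(S)=\sum_{j\le \ell}\dim\Big(\sum_{e\in S}V_{j,e}\Big)+\sum_{j>\ell}\dim\Big(\sum_{e\in \bar S}V_{j,e}\Big).$$

*Such a function is called linearly representable (LR).*

The main theorem of [6] states that, over a large enough field, a minimizer of an LR function can be found in randomized NC using $O(\log^2(kn|E|))$ random bits.

### Our contributions

We prove that theorem with no randomness and no assumption on the field. The model of computation is recalled in Section 2.

▶ **Theorem 2** (LR submodular minimization). *Let $\mathbb F$ be any field. Given $\ell$ and spanning lists for the subspaces $V_{j,e}\subseteq \mathbb F^n$ of Definition 1, the minimum value of $f$ and a set attaining it can be computed in deterministic NC over $\mathbb F$.*

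Taking direct sums leaves two families of subspaces, $(A_e)$ and $(B_e)$. We list all pairs $(a_1,b_1),\dots,(a_m,b_m)$ consisting of a generator of some $A_e$ and a generator of the corresponding $B_e$. For $d=2m^2$ and an indeterminate $z$, we prove that

$$\min_{S\subseteq E} f(S)=\left\lceil \frac{\operatorname{rank}H}{d}\right\rceil,\qquad\text{where}\quad H=\left(\sum_{i=1}^m\frac{z^{id(p+q)}}{1-z^{p+q}}\;a_ib_i^{\mathsf T}\right)_{1\le p,q\le d}.$$

A minimizer is then obtained from $|E|$ further uses of the formula, all in parallel.

### Earlier proofs

The proof in [6] first uses matroid duality to rewrite $f$ as a rank function minus a modular function, up to a constant. It then finds a minimizer from the dependencies among generic vectors. The bound on random bits comes from the hitting set of Gurjar and Thierauf [7], which rests on an isolation theorem for matroid intersection polytopes. We need none of these steps.

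In 2026, Chatterjee, Ghosh, Gurjar, Raj and Thierauf [4] placed bipartite matching, noncommutative rank and linear matroid intersection in NC. Their tools are the folded Wronskian, as used in the subspace designs of Guruswami and Kopparty [8], and Hall's theorem with its generalization to noncommutative rank. A short reduction to their result already gives a deterministic algorithm for LR minimization (Remark 6), so we do not claim the complexity bound as new.

Kopparty and Saraf [11] simplified the criterion of [4] for the existence of a bipartite perfect matching. Koana and Kumabe [10] adapted that version to approximate the ranks of a transversal matroid by normalized matrix ranks. Both treat bipartite graphs rather than general subspaces.

Our central idea is taken from these works: a kernel vector gives polynomials whose Wronskian would have too many roots unless some set has small value. The root count itself is that of [8]. Replacing scalar coefficients by matrices is the blow-up construction from the study of noncommutative rank [9]. Three choices make the present proof short.

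- **Our polynomials occupy disjoint ranges of degrees.** They are therefore independent for free, and we count roots only once. In [10, 11], independence comes from prescribed zeros of high multiplicity and needs a separate root count.
- **We spend the whole dimension of the kernel on extra roots.** The same count then gives the minimum value, rather than a test for full rank.
- **We compare $\operatorname{rank}H$ directly with values of $f$.** No matching, common independent set, noncommutative rank or min-max theorem appears in the proof.

### Variants and applications

Section 4 records that containment constraints can be handled in the same way, and that the applications in [6] become deterministic.

## 2 Preliminaries

**Complexity class NC.** An NC algorithm over $\mathbb F$ is uniform and deterministic, uses polynomially many processors and runs in polylogarithmic time. A field operation or a zero test takes one step. When $\mathbb F$ is $\mathbb Q$ or a fixed finite field, our algorithm is also in NC in terms of bit operations.

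The only algorithmic result we quote is the following.

▶ **Lemma 3** ([13], with [1, 2]). *Given a matrix over $\mathbb F[z]$ by the coefficient lists of its entries, its rank over $\mathbb F(z)$ can be computed in NC over $\mathbb F$. For $\mathbb Q$ and for a fixed finite field, this also holds in terms of bit operations.*

This is Mulmuley's rank algorithm, which is valid over every field. It reads the rank from a characteristic polynomial after introducing one more indeterminate. That characteristic polynomial is computed without divisions [1], and the computation involves only polynomials of polynomially bounded degree in a constant number of variables [2].

### 2.1 Submodular functions

For a family of subspaces $(A_e)_{e\in E}$, put $A(S)=\sum_{e\in S}A_e$. We have $A(S\cup S')=A(S)+A(S')$ and $A(S\cap S')\subseteq A(S)\cap A(S')$, so $\dim A(S)$ is submodular. Sums and complementation preserve submodularity, so LR functions are submodular.

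If $S$ and $S'$ both minimize a submodular function, the defining inequality forces $S\cap S'$ to minimize it too. Hence *the intersection of all minimizers is a minimizer.*

### 2.2 The folded Wronskian

Let $\mathbb K\supseteq\mathbb F$ be a field, and let $z\in\mathbb K$ be nonzero and not a root of unity. One can always take $\mathbb K=\mathbb F(z)$ with $z$ an indeterminate. In characteristic zero one can also take $z=2$. We identify a subspace over $\mathbb F$ with its $\mathbb K$-span, which has the same dimension.

The *corank* of a square matrix is its order minus its rank. The next lemma is the counting argument of [8], in the form we need.

▶ **Lemma 4.** *Let $T$ be a set of $\tau\ge1$ positive integers. For $i\in T$, let $g_i\in\mathbb K[x]$ be a nonzero linear combination of $x^{id},\dots,x^{id+d-1}$, and write $g=(g_i)_{i\in T}$. Let $W(x)$ be the $\tau\times\tau$ matrix with rows $g(x),g(zx),\dots,g(z^{\tau-1}x)$. Then*

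$$\sum_{s\in\mathbb Z}\operatorname{corank}W(z^s)\ \le\ \tau(d-1).$$

**Proof.** The degrees $\delta_i=\deg g_i$ are distinct. The coefficient of $x^{\sum_i\delta_i}$ in $\det W(x)$ is the product of the leading coefficients of the $g_i$ times the Vandermonde determinant $\det(z^{p\delta_i})_{0\le p<\tau,\ i\in T}$. Thus $\det W\ne0$.

Taking the factor $x^{id}$ out of column $i$ leaves entries of degree at most $d-1$. So $\det W$ has at most $\tau(d-1)$ nonzero roots, counted with multiplicity.

Finally, suppose $W(t)$ has corank $c$. An invertible column operation over $\mathbb K$ makes $c$ columns of $W(x)$ vanish at $x=t$, so $(x-t)^c$ divides $\det W$. Apply this at the distinct nonzero points $t=z^s$. ◀

## 3 Parallel algorithm for linearly representable submodular minimization

We first prove the rank formula for two families. We then pass to $k$ families and recover a minimizing set. Throughout, $E$ is nonempty.

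### 3.1 The minimum value for two families

Let $A_e,B_e\subseteq\mathbb F^N$ for $e\in E$, and put

$$f(S)=\dim A(S)+\dim B(\bar S),\qquad \mu=\min_{S\subseteq E} f(S).$$

Each subspace comes with a nonempty list of generators; for the zero subspace we list the zero vector. Enumerate as $(e_i,a_i,b_i)$, $1\le i\le m$, all triples $(e,a,b)$ in which $a$ is a listed generator of $A_e$ and $b$ is a listed generator of $B_e$. For an integer $d\ge m$, let $H$ be the matrix over $\mathbb K$ with blocks

$$H_{p,q}=\sum_{i=1}^m\frac{z^{id(p+q)}}{1-z^{p+q}}\;a_ib_i^{\mathsf T},\qquad 1\le p,q\le d. \tag{1}$$

▶ **Lemma 5.** *We have $d\mu-2m^2<\operatorname{rank}H\le d\mu$. In particular, $\mu=\lceil \operatorname{rank}(H)/d\rceil$ when $d=2m^2$.*

**Proof.** For the upper bound, fix $S\subseteq E$ and split the sum (1) according to whether $e_i\in S$. This writes $H$ as a sum of two matrices. The columns of the first lie in $A(S)^d$, and the rows of the second lie in $B(\bar S)^d$. Hence $\operatorname{rank}H\le d f(S)$.

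For the lower bound, let $\rho=\dim B(E)$. Expressing the $b_i$ in a basis of $B(E)$ changes neither $f$ nor $\operatorname{rank}H$, so we may assume that they span $\mathbb F^\rho$. Then $H$ has $d\rho$ columns. Let $\kappa=d\rho-\operatorname{rank}H$ be the dimension of its kernel. If $\kappa=0$, then $\operatorname{rank}H=df(\emptyset)\ge d\mu$ and we are done. Assume $\kappa\ge1$.

*From a kernel vector to polynomials.* For $y=(y_1,\dots,y_d)\in(\mathbb K^\rho)^d$ and $1\le i\le m$, define

$$g_i(x)=\sum_{q=1}^d (b_i^{\mathsf T}y_q)\,(z^qx)^{id}\prod_{\substack{1\le j\le d\\ j\ne q}}(1-z^jx).$$

This polynomial depends linearly on $y$ and is a combination of $x^{id},\dots,x^{id+d-1}$. For $1\le p,q\le d$, substitution gives

$$\sum_{i} g_i(z^p)\,a_i=\Delta_p\,(Hy)_p,\qquad\text{where } \Delta_p=\prod_{j=1}^d(1-z^{p+j})\neq 0, \tag{2}$$

$$g_i(z^{-q})=c_q\,b_i^{\mathsf T}y_q,\qquad\text{where } c_q=\prod_{j\ne q}(1-z^{j-q})\ne0. \tag{3}$$

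Since $\ker H$ has dimension $\kappa$, it contains a nonzero $y$ that satisfies the $\kappa-1$ further linear conditions

$$\sum_i g_i(z^p)=0\qquad\text{for } d<p<d+\kappa. \tag{4}$$

Fix such a $y$, and set

$$T=\{i: g_i\ne0\},\qquad S=\{e: b^{\mathsf T}y_q\ne0\text{ for some } q \text{ and some listed generator } b \text{ of } B_e\}.$$

Write $\tau=|T|$, $\alpha=\dim A(S)$ and $\beta=\dim B(\bar S)$, so that $f(S)=\alpha+\beta$. As $y\ne0$ and the $b_i$ span, (3) shows that $\tau\ge1$.

If $e\in S$ has witness $b$, then by (3) the triple $(e,a,b)$ has its index in $T$ for *every* listed generator $a$ of $A_e$. Thus the vectors $a_i$, $i\in T$, have rank at least $\alpha$. In particular, $\alpha\le\tau$.

*Counting roots.* Apply Lemma 4 to $g=(g_i)_{i\in T}$. The rows of $W(z^s)$ are $g(z^s),\dots,g(z^{s+\tau-1})$. We bound its corank on three disjoint ranges of $s$.

1. Let $1\le s\le d-\tau+1$. By (2), every row $u$ satisfies $\sum_{i\in T}u_ia_i=0$. So the corank is at least $\alpha$.

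2. Let $-d\le s\le-\tau$. By the definition of $S$, each $y_q$ lies in $B(\bar S)^\perp$, which has dimension $\rho-\beta$. By (3), every row lies in the image of this space under the linear map $v\mapsto(b_i^{\mathsf T}v)_{i\in T}$. So the corank is at least $\tau-\rho+\beta$.

3. Let $d+1\le s\le d+\kappa-\tau$. By (4), the entries of every row sum to zero. So the corank is at least $1$.

The first two ranges have $d-\tau+1$ elements each, and the third has at least $\kappa-\tau$. Lemma 4 therefore gives

$$(d-\tau+1)\big(f(S)+\tau-\rho\big)+\kappa-\tau\ \le\ \tau(d-1).$$

Rearranging,

$$\operatorname{rank}H=d\rho-\kappa\ \ge\ d f(S)-(\tau-1)\big(f(S)+\tau-\rho\big).$$

Since $\alpha\le\tau$ and $\beta\le\rho$, we have $f(S)+\tau-\rho\le2\tau$. Hence $\operatorname{rank}H\ge d\mu-2\tau(\tau-1)>d\mu-2m^2$. ◀

### 3.2 Reduction to two families and the parallel algorithm

**Proof of Theorem 2.** View $\mathbb F^{kn}$ as a direct sum of $k$ copies of $\mathbb F^n$, and place $V_{j,e}$ in copy $j$. As in [6], put

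$$A_e=\bigoplus_{j\le\ell}V_{j,e},\qquad B_e=\bigoplus_{j>\ell}V_{j,e}.$$

Dimensions add over direct sums, so $f(S)=\dim A(S)+\dim B(\bar S)$. Generators are obtained by padding the input vectors with zeros, and the number $m$ of triples is polynomial in the input size.

Take $d=2m^2$ and let $z$ be an indeterminate. Multiply block row $p$ of $H$ by $\Delta_p$. This preserves the rank and turns the coefficient of $a_ib_i^{\mathsf T}$ in (1) into

$$z^{id(p+q)}\prod_{j\ne q}(1-z^{p+j}),$$

a polynomial of degree $O(md^2)$. All entries can be expanded in parallel by balanced trees of sums and products. Lemmas 3 and 5 now compute $\mu=\min f$ in NC.

To find a minimizer we use a standard perturbation. For $e\in E$, let $f_e(S)=f(S)+1$ if $e\in S$, and $f_e(S)=f(S)$ otherwise. This function is represented by adding one coordinate to the ambient space and appending the new unit vector to the generators of $A_e$. Compute all the values $\min f_e$ in parallel, as above, and output

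$$S^*=\{e\in E:\ \min f_e>\mu\}.$$

We have $\min f_e=\mu$ exactly when some minimizer of $f$ avoids $e$. So $S^*$ is the intersection of all minimizers of $f$, which is a minimizer by Section 2.1. ◀

▶ **Remark 6** (Relation to matroid intersection). This remark is not used in the proof. For $I\subseteq\{1,\dots,m\}$, let $h(I)=\operatorname{rank}\{a_i:i\in I\}+\operatorname{rank}\{b_i:i\notin I\}$. The choice $I=\{i:e_i\in S\}$ gives $h(I)=f(S)$.

Conversely, given $I$, let $S$ consist of those $e$ for which every listed generator $a$ of $A_e$ occurs in some triple $(e,a,b)$ indexed by $I$. For $e\notin S$, every listed generator $b$ of $B_e$ occurs in a triple outside $I$. Thus $f(S)\le h(I)$, and so $\mu=\min h$.

By Edmonds' matroid intersection theorem [14, Theorem 41.1], $\min h$ is the largest size of a common independent set of the matroids $(a_i)$ and $(b_i)$. This is the familiar link between matroid intersection and spaces spanned by rank-one matrices [12], and it makes the algorithm of [4] applicable.

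## 4 Variants and Applications

### 4.1 Variants

**Containment constraints.** Suppose the minimum is to be taken over $S_0\subseteq S\subseteq S_1$. Note that $0\le f\le kn$. Add $kn+1$ private coordinates to $B_e$ for each $e\in S_0$, and to $A_e$ for each $e\notin S_1$. Feasible sets keep their values, while every infeasible set now has value greater than $kn$. Theorem 2 therefore solves the constrained problem. Trying every singleton as $S_0$ gives the minimum over nonempty sets.

### 4.2 Applications

**Linear polymatroid intersection.** For two families of subspaces, consider the maximum of $\sum_e x_e$ over vectors $x\ge0$ such that

$$\sum_{e\in S}x_e\le\min\{\dim A(S),\ \dim B(S)\}\qquad\text{for all } S\subseteq E.$$

This maximum equals $\min_S\big(\dim A(S)+\dim B(\bar S)\big)$ [14, Corollary 46.1c]. The optimal value is thus computed in NC by a single rank computation.

**Arborescences and branchings.** Gurjar and Rathi [6, Section 4.2] reduce two decision problems on directed graphs to LR minimization with the constraints above. One is covering the edges by $k$ arborescences with a given root, where we take $k$ in unary. The other is packing branchings with prescribed root sets. Combining their reductions with Theorem 2 decides both problems in NC.

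## 5 Discussion

We have aimed for a short proof rather than a small processor count. When the subspaces are given by bases, $m$ can be of order $|E|(kn)^2$, and $H$ has order $2m^2kn$. It would be useful to know whether the error term $2m^2$ in Lemma 5 can be reduced substantially.

The argument finds a minimizing set. It does not construct an optimal solution of the dual maximization problem, for which see [4] in the matroid case, and it does not give a hitting set as in [7]. Neither is needed for Theorem 2.
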